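# A Nearly Tight Lower Bound on Linear Programs for Three-Class Detection with an Edge Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood classification of $N$ samples into classes with known distributions, with at most $\nu$ changes of class. We ask how large a linear program for this problem must be if only its objective depends on the data. For two classes, $O(N)$ inequalities suffice. For every fixed family of three or more distinct, everywhere positive densities, we prove that $N^{1-\varepsilon}\nu$ inequalities are necessary, for each fixed $\varepsilon>0$, all large $N$, and $8\le\nu\le N^{1-\varepsilon}$. The bound uses no complexity assumption, survives an additive error of one, and matches the standard dynamic program up to $O(N^\varepsilon)$. In contrast, a program of size $O(N)$ has its value between the optima for $\nu$ and $\nu+1$ changes.

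## ■ 1 Introduction.

Many edge detection problems for 1-D signals amount to labeling each sample with one of several known distributions, using a limited number $\nu$ of changes. Pollak [1] showed that, when there are two distributions, a nonlinear diffusion followed by simple post-processing finds the maximum likelihood labeling in $O(N\log N)$ operations. He compared it with a dynamic program of size $O(N\nu)$, and with a linear program for the version in which changes are penalized. The dynamic program extends to any number of classes [2]. The diffusion is specific to two classes, as are the algorithm of [3] and the linear-size formulations of [4, 5]. This raises a question:

*With three classes, is there a linear or dynamic program of size much smaller than $N\nu$?* (\*)

A negative answer would be of limited statistical interest if it relied on extreme data or on minute differences of likelihood. We therefore also ask:

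*Does the answer depend on the distributions, or on the accuracy required?* (\*\*)

Lower bounds on the size of linear programs come from nonnegative rank [6]. Exponential bounds for hard combinatorial problems were obtained in [7, 8]. Nearly tight polynomial bounds are known for certain polytopes of small dimension [9] and for the spanning tree polytope [10]. For the related problem of tree sparsity, quadratic running time bounds have been derived under a hardness assumption on $(\min,+)$-convolution [11, 12]. We know of no published superlinear bound for linear programs for the present problem.

This paper answers (\*) and (\*\*) for programs whose feasible set is fixed before the data are seen. Section 2 defines the model. Section 3 recalls why two classes need only $O(N)$ inequalities, and shows that any fixed number of classes needs only $O(N)$ if one extra edge is tolerated. The main result is in Section 4. For *any* three or more distinct positive densities, an additive error $\eta\ge1$ in the log-likelihood requires $N^{1-\varepsilon}\nu/\eta$ inequalities, provided that $N$ is large, $\nu\ge8$, and $\nu\eta\le N^{1-\varepsilon}$. The proof rests on a nonnegative rank bound established in Section 5. Section 6 describes the limits of the result.

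## ■ 2 Background and Notation.

Fix probability densities $p_1,\dots,p_M$ with respect to a common measure. We assume throughout that they are positive and finite everywhere, and that no two define the same distribution. The sample space may be finite.

**Definition 2.1.** A **hypothesis** is a sequence $\mathbf h\in\{1,\dots,M\}^N$. It has an **edge** at $i$ if $h_i\ne h_{i+1}$, and $e(\mathbf h)$ is its number of edges. Its **segments** are the $e(\mathbf h)+1$ maximal intervals on which it is constant. ■

**Problem 2.1.** *Given an observation $\mathbf y=(y_1,\dots,y_N)$, compute*
$$\phi^*_\nu(\mathbf y)=\max_{e(\mathbf h)\le\nu}\phi(\mathbf y,\mathbf h),\qquad\text{where }\ \phi(\mathbf y,\mathbf h)=\sum_{i=1}^N\log p_{h_i}(y_i).\quad■$$

We use the model of linear programs of [13].

**Definition 2.2.** A **linear program of size $r$** for Problem 2.1 consists of:

- a polyhedron $Q$, described by $r$ inequalities and any number of equations and variables;
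- a point $\mathbf x^{\mathbf h}\in Q$ for each $\mathbf h$ with $e(\mathbf h)\le\nu$;
- for each $\mathbf y$, an affine function $c_{\mathbf y}$ with $c_{\mathbf y}(\mathbf x^{\mathbf h})=\phi(\mathbf y,\mathbf h)$ for all these $\mathbf h$.

Its **value** is $V(\mathbf y)=\max_Q c_{\mathbf y}\ge\phi^*_\nu(\mathbf y)$. It has **error at most $\eta$** if $V(\mathbf y)\le\phi^*_\nu(\mathbf y)+\eta$ for all $\mathbf y$, and it is **exact** if this holds with $\eta=0$. ■

The polyhedron may depend on $N$, $\nu$ and the densities. The objective may depend on $\mathbf y$ in an arbitrary way.

**Example 2.1.** *Dynamic programs.*

Take a fixed acyclic graph in which every source-to-sink path represents a hypothesis with at most $\nu$ edges, and every such hypothesis is represented. Suppose that arc weights, computed from $\mathbf y$, sum to $\phi$ along each path. The unit flows form an exact linear program with one inequality per arc. The usual trellis, whose nodes record the position, the class, and the number of edges used, has $O(M^2N\nu)$ arcs. ■

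The **nonnegative rank** $\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices whose sum is $S$.

**Lemma 2.1** [6, 13]. *For a linear program of size $r$ and finite error, the matrix $V(\mathbf y)-\phi(\mathbf y,\mathbf h)$, with $e(\mathbf h)\le\nu$, has nonnegative rank at most $r$.*

*Proof.* By duality, $V(\mathbf y)-c_{\mathbf y}$ equals on $Q$ a combination of the $r$ slacks, with nonnegative coefficients depending only on $\mathbf y$. Evaluate it at $\mathbf x^{\mathbf h}$. ■

## ■ 3 Problems Solved by Small Linear Programs.

### ■ 3.1 Two Classes.

The following fact is essentially contained in [4, 5]. We include the argument for comparison.

**Proposition 3.1.** *For $M=2$ there is an exact linear program of size $O(N)$.*

*Proof.* Call the classes $0$ and $1$, and fix $h_1=s$, $h_N=s'$. Let $u_i$ and $v_i$ count the upward and downward edges among the first $i$ samples, so that $h_i=s+u_i-v_i$. Require both sequences to start at zero and be non-decreasing, with
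$$0\le s+u_i-v_i\le1,\qquad u_N-v_N=s'-s,\qquad u_N\le\lfloor(\nu+s'-s)/2\rfloor .$$
These difference constraints define a polytope with integer vertices. Each integer point gives a hypothesis with at most $u_N+v_N\le\nu$ edges. The convex hull of the four polytopes, one for each $(s,s')$, has a formulation of size $O(N)$ by Balas's construction [14]. ■

### ■ 3.2 One Spare Edge.

The next proof adapts the path exchange argument of [15].

**Proposition 3.2.** *For every $M$ and $\nu\ge1$ there is a linear program of size $O(M^2N)$ with*
$$\phi^*_\nu(\mathbf y)\le V(\mathbf y)\le\phi^*_{\nu+1}(\mathbf y).$$
*If $|\log(p_c/p_{c'})|\le A$ everywhere for all $c,c'$, its error is at most $AN/\nu$.*

*Proof.* Take the unit flows in the trellis without an edge counter, and bound by $\nu$ the total flow on arcs that change the class. Then $V$ is the largest mean of $\phi$ over random hypotheses with mean edge count at most $\nu$. By duality, for some $\lambda\ge0$,
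$$V=G+\lambda\nu,\qquad G=\max_{\mathbf h}\,[\phi(\mathbf h)-\lambda e(\mathbf h)].$$
An optimal random hypothesis is supported on maximizers of the bracket, and its mean edge count is $\nu$ if $\lambda>0$. So either $V=\phi^*_\nu$, or there are maximizers with $e(\mathbf h^-)<\nu<e(\mathbf h^+)$.

In the latter case, cut both hypotheses at the $k$-th edge of $\mathbf h^+$. Let $\mathbf h'$ follow $\mathbf h^+$ before the cut and $\mathbf h^-$ after it, and let $\mathbf h''$ do the opposite. Let $n_k$ be $k$ plus the number of edges of $\mathbf h^-$ strictly after the cut. Then
$$e(\mathbf h')\le n_k,\qquad e(\mathbf h'')\le e(\mathbf h^+)+e(\mathbf h^-)+1-n_k .$$
Since $\phi(\mathbf h'')\le G+\lambda e(\mathbf h'')$,
$$\phi(\mathbf h')=\phi(\mathbf h^+)+\phi(\mathbf h^-)-\phi(\mathbf h'')\ge G+\lambda(n_k-1).$$
The sequence $n_k$ starts at or below $\nu$, ends at or above $\nu+1$, and rises by at most one at each step. It therefore takes both values, which gives $\phi^*_{\nu+1}\ge V$ and $\phi^*_\nu\ge V-\lambda$. Finally, $G$ is at least the log-likelihood of a constant hypothesis, so $\lambda\nu=V-G\le AN$. ■

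## ■ 4 A Lower Bound for Three or More Classes.

We now show that the spare edge is expensive to remove.

**Proposition 4.1 (main result).** *Fix $M\ge3$ densities as in Section 2, and $\varepsilon\in(0,1)$. There is $N_0$ such that, whenever*
$$N\ge N_0,\qquad\nu\ge8,\qquad\eta\ge1,\qquad\nu\eta\le N^{1-\varepsilon},$$
*every linear program for Problem 2.1 with error at most $\eta$ has size at least $N^{1-\varepsilon}\nu/\eta$.* ■

In particular, for $\nu=\lfloor N^\beta\rfloor$ with fixed $0<\beta<1$, the smallest exact program has size $N^{1+\beta-o(1)}$. The same holds for the dynamic programs of Example 2.1. This applies to three Gaussian means, to three variances, and even to three biased coins.

We first construct observations on which a good hypothesis must choose three lengths, one equal to the sum of the other two. This device comes from the reductions in [11, 12]. Here it must be realized with whatever log-likelihoods the given densities provide.

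### ■ 4.1 Three Words.

A *word* is a finite sequence of samples. Once a class called $0$ has been selected, the *score* of a labeling of a word is its log-likelihood minus that of the constant labeling $0$.

**Lemma 4.1.** *There are distinct classes $0,+,-$, words $A_0,A_+,A_-$ of equal length, and numbers $\rho_0,\rho_+,\rho_->0$ with the following properties. On $A_0$, every class other than $0$ scores at most $-\rho_0$. On $A_s$, for $s=\pm$, class $s$ scores $\rho_s$, and every class other than $0$ and $s$ scores at most $-5\rho_s$.*

*Proof.* For $k$ independent samples from $p_c$, the probability that another class $c'$ is at least as likely as $c$ is at most $(\int\sqrt{p_cp_{c'}})^k$, which tends to zero. Hence there is a word $B_c$ on which $c$ is strictly the most likely class.

For $\pi\in(0,\infty)^M$, let $x_c(\pi)$ be the sum over $k$ of $\pi_k$ times the log-likelihood of class $c$ on $B_k$. Each linear form $x_c$ is strictly the largest somewhere. Thus none is a convex combination of two others, and every set $\{x_c=x_{c'}=x_{c''}\}$ with distinct indices has codimension two.

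Removing these sets leaves a connected set $\Omega$. It is covered by the nonempty, relatively closed sets $\Omega_c$ on which $x_c$ is maximal. Their intersection graph is therefore connected. Since $M\ge3$, some $\Omega_0$ meets two others, $\Omega_+$ and $\Omega_-$.

At a point of $\Omega_0\cap\Omega_s$, the forms $x_0=x_s$ exceed all the others. After a small increase of $\pi_s$, we have $x_s>x_0$ and $x_c-x_0<-5(x_s-x_0)$ for $c\ne0,s$. These conditions are open and homogeneous, so they hold at an integer point $\pi$. Form $A_s$ by concatenating $\pi_k$ copies of each $B_k$. Take $A_0=B_0$, and repeat the words to equalize their lengths. ■

### ■ 4.2 A Family of Observations.

**Lemma 4.2.** *There is a constant $C$, depending only on the densities, with the following property. Let $\nu\ge8$, $0\le n\le\nu/2-1$, $K\ge1$, $W\ge1$, and $N\ge CWK\nu$. Then there are hypotheses $\mathbf h(b,i,j)$ with at most $\nu$ edges, indexed by integers*
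$$0\le b<K,\qquad i,j\ge0,\qquad i+j\le n,$$
*such that every function*
$$\psi(b,i,j)=\alpha(b,i)+\beta(b,j)+\gamma(i+j),\qquad|\alpha|,|\beta|,|\gamma|\le W,$$
*admits an observation $\mathbf y$ satisfying, for all $(b,i,j)$,*
$$\big|\phi^*_\nu(\mathbf y)-\phi(\mathbf y,\mathbf h(b,i,j))+\min\psi-\psi(b,i,j)\big|\le C.\tag{4.1}$$

*Proof.* Put $U=\lceil C_1W\rceil$ and $\lambda=C_2U$, where first $C_1$ and then $C_2$ are chosen large. The constants in $O(\cdot)$ below depend only on the words of Lemma 4.1 and the densities.

**1. The layout.** The observation is a sequence of *cells*, each consisting of a *flank*, a *core*, and a second flank.

- In a cell of type $s=\pm$, each flank is $\lfloor\lambda/(2\rho_s)\rfloor$ copies of $A_s$. The core is $u$ copies of $A_s$ followed by $U-u$ copies of $A_0$, with $u$ to be chosen.
- In a cell of type $0$, called a *barrier*, each flank is $\lceil3\lambda/\rho_0\rceil$ copies of $A_0$, and the core is one copy.

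A *zone* is a sequence of cells whose types alternate between $+$ and $-$. We place an initial zone of $n$ cells and then $K$ zones of $\nu-1$ cells, called *slots*. Every zone is followed by a barrier, so adjacent cells have different types. If $C$ is large, all this fits into $N$ samples. We prolong the last flank periodically to reach length $N$. Only the numbers $u$ will depend on $\psi$.

For a class $c\ne0$, call the cells of type $c$, and their flanks, *favorable*. The scores of $c$ satisfy:

(a) a favorable flank scores $\lambda/2+O(1)$, and each subinterval scores at most $\lambda/2+O(1)$;

(b) an unfavorable flank scores at most $-2\lambda$, and each subinterval of such a flank, or of a barrier, scores at most $O(1)$;

(c) each subinterval of a core scores $O(U)$.

**2. Segments.** Call a segment *regular* if its label is $\pm$, it contains the core of a cell of that type, and it meets no other core. We claim that every irregular segment scores at most $0.6\lambda$. We also claim that a segment which meets a barrier's core, or contains the last sample, is irregular and scores at most $O(1)$.

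Irregularity in the second claim follows from the definition, and segments labeled $0$ score zero. Consider a segment with another label.

If it contains $v\ge1$ whole unfavorable flanks, it meets at most $v$ favorable cells and at most $v+2$ unfavorable ones. Its score is at most $v\lambda-2v\lambda+O(vU)<0$.

Suppose it contains no whole unfavorable flank. If it meets a barrier's core or contains the last sample, it lies inside a barrier, and (b) applies. If it meets no favorable cell, it scores at most $O(U)$. Otherwise it meets exactly one favorable cell, and no other cell's core. It is then either regular or misses one flank of that cell, in which case it scores at most $\lambda/2+O(U)$. This proves both claims.

**3. Chains.** A *chain* is a maximal sequence of consecutive regular segments. Its cores belong to consecutive cells $l,\dots,l'$ of one zone.

Let $t_k$ be the score of the core of cell $k$, labeled with the type of that cell. Let $\mu_k$ be the best score on the two flanks between cores $k$ and $k+1$, over all placements of one edge from the first type to the second. By (a) and (b), $\mu_k=\lambda+O(1)$. Set $\mu_k=\lambda$ for the last cell of a zone. A chain then scores at most
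$$\sum_{k=l}^{l'}(t_k+\mu_k)+O(1).$$
The *standard chain* begins and ends at cell boundaries and uses fixed optimal placements for its interior edges. It attains this bound up to $O(1)$ and does not depend on the contents of the cores.

Number the cells of a zone from $1$, and let $P(0),P(1),\dots$ be any numbers in $[-W,W]$. As $u$ varies, $t_k$ moves from at most $-\rho_0U$ to $\rho_sU$ in steps of size $O(1)$. For large $C_1$, we can choose the cores successively, each time correcting the preceding rounding error, so that
$$\sum_{k\le l}(t_k+\mu_k-\lambda)=P(l)-P(0)+O(1)\quad\text{for all }l.$$
Every chain on the cells $l,\dots,l'$ now scores at most
$$(l'-l+1)\lambda+P(l')-P(l-1)+O(1),\tag{4.2}$$
with equality up to $O(1)$ for the standard chain.

In the initial zone take $P(k)=-\gamma(k)$. In slot $b$ take $P(i)=\alpha(b,i)$ and $P(\nu-1-j)=-\beta(b,j)$ for $0\le i,j\le n$, and $P=0$ elsewhere. The two ranges are disjoint.

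Let $\mathbf h(b,i,j)$ have a standard chain on the first $i+j$ cells of the initial zone, another on the cells $i+1,\dots,\nu-1-j$ of slot $b$, and label $0$ elsewhere. It has $\nu+1$ segments, and its score is
$$(\nu-1)\lambda+\gamma(0)-\psi(b,i,j)+O(1).\tag{4.3}$$
For large $C_2$ this exceeds $(\nu-1.3)\lambda$.

**4. Optimal hypotheses.** Take an optimal hypothesis, with $k_1$ regular and $k_2$ irregular segments, where $k_1+k_2\le\nu+1$. By (4.2), a chain scores at most $\lambda$ per segment, plus $\lambda/100$. Charge this excess to the irregular segment that follows the chain.

Let $I$ be the segment containing the first sample of the first barrier's core, and let $I'$ be the last segment. If $I=I'$, then $k_1\le n$, and the score is at most
$$(\nu+1)\lambda-0.39\lambda(\nu+1-n)<(\nu-1.3)\lambda,$$
since $\nu+1-n\ge6$. This contradicts optimality. So $I\ne I'$, and the score is at most
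$$k_1\lambda+0.61\lambda(k_2-2)+0.03\lambda.$$
This is again below $(\nu-1.3)\lambda$ unless $k_1=\nu-1$ and $k_2=2$.

The hypothesis therefore consists of a possibly empty chain on the first $k\le n$ cells, the segment $I$, a chain on $\nu-1-k$ cells of some slot $b$, and the segment $I'$. The second chain omits $i$ cells on the left and $j$ on the right, with $i+j=k$. By (4.2) and Step 2, the score is at most (4.3). The optimal score is thus $(\nu-1)\lambda+\gamma(0)-\min\psi+O(1)$, which gives (4.1). ■

### ■ 4.3 Proof of the Lower Bound.

The remaining ingredient is the following statement, proved in Section 5.

**Proposition 4.2.** *For every integer $L\ge2$ and every $\delta>0$ there are $\zeta>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\Delta=L!$. Let $S$ be a nonnegative matrix with rows $\mathbf a\in\mathbb Z^d$, $\|\mathbf a\|_\infty\le d^{12}$, and columns $\mathbf w\in\{0,\dots,L-1\}^d$. If all its entries satisfy*
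$$\big|S(\mathbf a,\mathbf w)-(1-\mathbf a^T\mathbf w/\Delta)^2\big|\le\zeta,$$
*then $\operatorname{rank}_+S\ge L^{(1-\delta)d}$.* ■

For binary vectors, the matrix $(1-\mathbf a^T\mathbf w)^2$ was used in [7], and [8] proved the bound $1.5^d$ for it. We need a large alphabet and almost the full exponent, because the following encoding is efficient only for large $L$.

*Proof of Proposition 4.1.* Choose an integer $q\ge2$ with $q^2\ge(2q)^{2-\varepsilon/4}$. Put $L=q^2$ and $\delta=\varepsilon/8$. Let $d_1,d_2\ge0$ be the largest integers with
$$(2q)^{d_1}\le\nu/2,\qquad L^{d_2}\le N^{1-\varepsilon/4}/(\nu\eta).$$
Set $d=d_1+d_2$, $n=(2q)^{d_1}-1$, and $K=L^{d_2}$. Then $d\to\infty$ with $N$, uniformly in $\nu$ and $\eta$. For some $c>0$ depending on $q$,
$$cN^{1-\varepsilon/2}\nu/\eta\le L^d\le N^2.\tag{4.4}$$

For $0\le k\le n$, let $[k]$ be the vector of the $d_1$ digits of $k$ in base $2q$. Call $k$ *proper* if all its digits are below $q$. For proper $i$ and $j$ there are no carries, so $i+j\le n$ and $[i+j]=[i]+[j]$.

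Each column $\mathbf w=(\mathbf w',\mathbf w'')$, split into $d_1$ and $d_2$ coordinates, corresponds to a unique triple $(b,i,j)$ with $i,j$ proper. Here $\mathbf w'=[i]+q[j]$, and $\mathbf w''$ lists the digits of $b$ in base $L$.

Fix a row $\mathbf a=(\mathbf a',\mathbf a'')$. Write $u=\mathbf a'^T[i]$, $v=\mathbf a'^T[j]$, and $z=\mathbf a''^T\mathbf w''-\Delta$. Then
$$(\mathbf a^T\mathbf w-\Delta)^2=\big\{(u+z)^2-qu^2\big\}+\big\{(q^2-q)v^2+2qvz\big\}+q\big(\mathbf a'^T[i+j]\big)^2.$$
The three terms depend on $(b,i)$, on $(b,j)$, and on $i+j$, respectively. Multiply them by $\vartheta=(\eta+C)/(\zeta\Delta^2)$ to define $\alpha,\beta,\gamma$. They are bounded in absolute value by $W/3$, for some $W=O(\eta d^{26})$ independent of $\mathbf a$.

For improper $i$ set $\alpha(b,i)=W$, and for improper $j$ set $\beta(b,j)=W$. Now $\psi\ge0$ everywhere, and $\psi=\vartheta(\mathbf a^T\mathbf w-\Delta)^2$ on proper triples.

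Since $d=O(\log N)$, we have $CWK\nu\le N$ for large $N$. Lemma 4.2 thus supplies observations $\mathbf y_{\mathbf a}$ and hypotheses $\mathbf h_{\mathbf w}$. Given a linear program of size $r$ and error at most $\eta$, put
$$S(\mathbf a,\mathbf w)=\frac{V(\mathbf y_{\mathbf a})-\phi(\mathbf y_{\mathbf a},\mathbf h_{\mathbf w})+\min\psi_{\mathbf a}}{\vartheta\Delta^2}.$$
By Lemma 2.1, $\operatorname{rank}_+S\le r+1$. By (4.1), $S$ satisfies the assumption of Proposition 4.2. Using (4.4),
$$r+1\ge L^{(1-\varepsilon/8)d}\ge cN^{1-3\varepsilon/4}\nu/\eta.$$
As $N^{1-\varepsilon}\nu/\eta\ge1$, the claim follows for large $N$. ■

## ■ 5 Analysis of the Matrix.

Fix an integer $T\ge7$ with $6/T<\delta$, and put
$$\zeta=\frac1{4T},\qquad m=\lfloor d/T\rfloor,\qquad H=m^{12},\qquad\Lambda=L^m.$$
Set all coordinates beyond the first $mT$ to zero, and divide the rest into $T$ blocks of length $m$. From now on $a_t$ and $w_t$ denote the $t$-th blocks, and $x_t=a_t^Tw_t$. It suffices to show that $\operatorname{rank}_+S>\Lambda^{T-6}$ for large $m$. Constants in this section depend on $L$ and $T$.

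Make all coordinates independent and random. Those of $\mathbf w$ are uniform on $\{0,\dots,L-1\}$. Each coordinate of $\mathbf a$ is the difference of two independent uniform variables on $\{0,\dots,H-1\}$. We keep only the rows of positive probability. Expectations and $L^2$ norms $\|\cdot\|$ refer to these distributions.

### ■ 5.1 One Block.

Given $w_t$, the variable $x_t$ is a difference of two independent, identically distributed variables with at most $mHL$ values. By the Cauchy–Schwarz inequality,
$$\kappa:=1/\Pr(x_t=0)\le mHL,\qquad\Pr(x_t=\Delta)\le\Pr(x_t=0).$$
Define $\chi_t=\kappa\mathbf 1_{\{x_t=0\}}$ and $\chi_t^\Delta=\kappa\mathbf 1_{\{x_t=\Delta\}}$. Then $E\chi_t=1$ and $E\chi_t^\Delta\le1$.

**Lemma 5.1.** *Let $m\ge L$, $\sigma=4\pi L^2\Delta m^3/H$, and $\tau=4\kappa\Lambda^{-1/2}$. For all nonnegative functions $F(a_t)$ and $G(w_t)$,*
$$E[FG\chi_t]\le E[FG\chi_t^\Delta]+\sigma\,EF\,EG+\tau\|F\|\|G\|.$$

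*Proof.* By Fourier inversion,
$$E[FG(\chi_t-\chi^\Delta_t)]=\kappa\int_0^1(1-e^{-2\pi i\theta\Delta})\,E[FGe^{2\pi i\theta x_t}]\,d\theta .$$
As in the circle method, call $\theta$ *major* if $k\theta$ is within $m/H$ of an integer for some $1\le k<L$. The major set has measure at most $2Lm/H$. On it, $|1-e^{-2\pi i\theta\Delta}|\le2\pi\Delta m/H$, because $k$ divides $\Delta$. Its contribution is therefore at most $\sigma\,EF\,EG$.

For any other $\theta$, consider a single pair of scalar coordinates $a,w$. For $1\le k<L$,
$$Ee^{2\pi ik\theta a}=\Big(\frac{\sin\pi Hk\theta}{H\sin\pi k\theta}\Big)^2\le\frac1{4m^2}.$$
The Gram matrix of the $L$ functions $a\mapsto e^{2\pi i\theta aw}$ thus has norm at most $1+L/(4m^2)$. Hence the operator $g\mapsto E_w[g(w)e^{2\pi i\theta aw}]$ has squared norm at most $(1+L/(4m^2))/L$. Its $m$-th tensor power has norm at most $2\Lambda^{-1/2}$. These $\theta$ contribute at most $\tau\|F\|\|G\|$. ■

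### ■ 5.2 Several Blocks.

The largest entry of $S$ is $S_{\max}=O(m^{26})$, whereas $\sigma=O(m^{-9})$. One application of Lemma 5.1 is therefore not enough, and we need to gain the factor $\sigma$ three times. To do so, we condition on $\mathbf a$ before a block and on $\mathbf w$ after it, as in the direct sum arguments of [16].

A subscript on $E$ lists the variables being averaged. For nonnegative $f(\mathbf a)$ and $g(\mathbf w)$, define
$$n_t(f)=E_{a_{<t}}\big\|E_{a_{>t}}f\big\|,\qquad n'_t(g)=E_{w_{>t}}\big\|E_{w_{<t}}g\big\|,$$
where the norms are taken in $a_t$ and $w_t$, respectively.

**Lemma 5.2.** *For every $J\subset\{1,\dots,T\}$,*
$$E\Big[fg\prod_s\chi_s\Big]\le\sigma^{|J|}E\Big[fg\prod_{s\notin J}\chi_s\Big]+\sum_{t\in J}\Big\{E\Big[fg\chi_t^\Delta\prod_{s\ne t}\chi_s\Big]+\tau\kappa^{T-1}n_t(f)n'_t(g)\Big\}.$$

*Proof.* Put $\chi'_s=\sigma$ for $s\in J$, and $\chi'_s=\chi_s$ otherwise. For $0\le t\le T$, define the following functions of $(a_{\le t},w_{>t})$:
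$$F_t=E_{a_{>t}}\Big[f\prod_{s>t}\chi_s\Big],\qquad D_t=E_{w_{\le t}}\Big[g\prod_{s\le t}\chi_s\Big],\qquad D'_t=E_{w_{\le t}}\Big[g\prod_{s\le t}\chi'_s\Big].$$
Let $G_t=\min(D_t,D'_t)$ and $Z_t=E[F_tG_t]$. Then $Z_0$ is the left-hand side of the lemma, and $Z_T$ is at most the first term on the right. We bound each difference $Z_{t-1}-Z_t$, using $Z_{t-1}=E[F_tG_{t-1}\chi_t]$.

Fix $(a_{<t},w_{>t})$. Then $F=F_t$ is a function of $a_t$, and $G=G_{t-1}$ is a function of $w_t$. Moreover,
$$E_{w_t}[G\chi_t]\le D_t,\qquad E_{w_t}[G\chi'_t]\le D'_t.\tag{5.1}$$
If $t\notin J$, this gives $Z_{t-1}\le Z_t$.

If $t\in J$, write $F=F'+F''$, where $F'$ is the restriction of $F$ to $\{a_t:D'_t<D_t\}$. By (5.1),
$$E[F''G\chi_t]\le E[F''D_t]=E[F''G_t],\qquad\sigma\,EF'\,EG\le E[F'D'_t]=E[F'G_t].$$
Applying Lemma 5.1 to $F'$ and $G$, and adding, we obtain
$$E[FG\chi_t]\le E[FG_t]+E[FG\chi_t^\Delta]+\tau\|F\|\|G\|.$$
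Now average over $(a_{<t},w_{>t})$. Since $G\le D_{t-1}\le\kappa^{t-1}E_{w_{<t}}g$ and $F\le\kappa^{T-t}E_{a_{>t}}f$, the difference $Z_{t-1}-Z_t$ is at most the expression in braces. Summing over $t$ completes the proof. ■

### ■ 5.3 Proof of Proposition 4.2.

Suppose that $S=\sum_{k=1}^Rf_k(\mathbf a)g_k(\mathbf w)$, with nonnegative factors and $R\le\Lambda^{T-6}$. The *mass* of a term is $Ef_k\,Eg_k$. The masses sum to at most $S_{\max}$. Since $\prod_s\chi_s$ is a probability density supported on $\mathbf a^T\mathbf w=0$,
$$E\Big[S\prod_s\chi_s\Big]\ge1-\zeta.\tag{5.2}$$
We will discard a small part of the sum and split the rest into pieces, each of which is spread out in three blocks. This step is in the spirit of the rectangle decompositions of [17]. Note that $\kappa^T$ and $S_{\max}$ grow polynomially in $m$, while $\Lambda$ grows exponentially.

**1. Discarding.** Remove the terms of mass below $1/(\Lambda R)$. For each remaining term $fg$, define on the supports of $f$ and $g$
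$$\xi_t=\frac{E[f\mid a_{\le t}]}{E[f\mid a_{<t}]},\qquad\omega_t=\frac{E[g\mid w_{\ge t}]}{E[g\mid w_{>t}]}.$$
The products telescope, so
$$\prod_t\xi_t\omega_t=\frac{fg}{Ef\,Eg}\le S_{\max}\Lambda^{T-5}.\tag{5.3}$$
Within this term, remove the rows where some $\xi_t<\Lambda^{-1/T}$ and the columns where some $\omega_t<\Lambda^{-1/T}$. We have $E[f\mathbf 1_{\{\xi_t<\Lambda^{-1/T}\}}]\le\Lambda^{-1/T}Ef$, and similarly for $g$. All the removals together therefore lower the left-hand side of (5.2) by at most
$$\kappa^T\big(\Lambda^{-1}+2T\Lambda^{-1/T}S_{\max}\big)=o(1).$$

**2. Splitting.** In what remains of a term, round every $\xi_t$ and $\omega_t$ up to a power of two, obtaining $\bar\xi_t$ and $\bar\omega_t$. By (5.3) and the lower bounds just imposed, each takes $O(m)$ values. Partition the rows by $(\bar\xi_t)_t$ and the columns by $(\bar\omega_t)_t$. This splits the term into $O(m^{2T})$ rank-one pieces $\tilde f\tilde g$.

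Call block $t$ *light* for a piece if $\bar\xi_t\bar\omega_t\le\Lambda^{1-1/T}$. Every nonzero piece has at least three light blocks. Indeed, otherwise
$$\prod_t\bar\xi_t\bar\omega_t\ge\Lambda^{(T-2)(1-1/T)-4/T}\ge\Lambda^{T-4},$$
whereas (5.3) bounds this product by $4^TS_{\max}\Lambda^{T-5}$, which is smaller for large $m$.

Since $\xi_t$ depends only on $a_{\le t}$, we have $E[\tilde f\mid a_{\le t}]\le\bar\xi_tE[f\mid a_{<t}]$. The mean of the left-hand side over $a_t$ is at most $E[f\mid a_{<t}]$. Hence $n_t(\tilde f)\le\bar\xi_t^{1/2}Ef$, and likewise $n'_t(\tilde g)\le\bar\omega_t^{1/2}Eg$. For a light block,
$$\tau\kappa^{T-1}n_t(\tilde f)n'_t(\tilde g)\le4\kappa^T\Lambda^{-1/(2T)}Ef\,Eg.\tag{5.4}$$

**3. Summing.** Apply Lemma 5.2 to each piece, with $J$ consisting of three of its light blocks, and sum over all pieces. The pieces add up to at most $S$ entrywise. The three kinds of terms contribute as follows.

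- The terms containing $\sigma^3$ total at most $\binom T3\sigma^3S_{\max}=O(1/m)$.
- The terms containing $\chi_t^\Delta$ involve only entries with $\mathbf a^T\mathbf w=\Delta$, where $S\le\zeta$. They total at most $T\zeta$.
- By (5.4), the remaining terms total $O(m^{2T}\kappa^T\Lambda^{-1/(2T)}S_{\max})=o(1)$.

Together with (5.2), this gives $1-\zeta\le T\zeta+o(1)$. Since $\zeta=1/(4T)$, this is false for large $m$. ■

## ■ 6 Scope of the Bound.

For positive densities and $\nu=\lfloor N^\beta\rfloor$ with $0<\beta<1$, the exponent is settled. Two classes admit size $O(N)$, and every larger family needs $N^{1+\beta-o(1)}$.

Some restriction on $\nu\eta$ is necessary in Proposition 4.1. If the log-likelihood ratios are bounded, Proposition 3.2 achieves error $O(N/\nu)$ with size $O(N)$. Reducing the error to $N^{1-\varepsilon}/\nu$ already forces size at least $\nu^2$, for large $N$ and $8\le\nu\le N^{1-\varepsilon}$. We have not determined the exact trade-off for intermediate errors, and we make no claim when $\nu$ is proportional to $N$.

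Finally, the result is a worst-case bound for programs whose feasible set, or graph, is independent of the data. It does not bound the running time of arbitrary algorithms, including those that prune the trellis after seeing the observation.
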